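# Identifying Direct and Indirect Probabilities of Causation for Vector Outcomes without Rank Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct and indirect probabilities of causation (PoC) for a vector outcome are defined through a total order, such as the one given by a weighted score. They are identified under a monotonicity assumption that refers to this order. We ask what follows if monotonicity survives an arbitrarily small change of the weights. For a continuous treatment with smooth, non-parallel direct and indirect effects, we determine all such models. Each subject is described by a baseline outcome and one nonnegative susceptibility, and subjects may overtake one another. We then show that the joint distribution of all nested counterfactuals and the observed mediator is identifiable. Hence natural direct and indirect PoC are identifiable with arbitrary evidence, without rank preservation or moment conditions. Their values can reverse the attribution given by the existing rank-based formulas.

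## Introduction

Probabilities of causation (PoC), including the probability of necessity and sufficiency (PNS), measure whether a treatment was responsible for an event (Pearl 1999; Tian and Pearl 2000). Kawakami, Kuroki, and Tian (2024) defined them for vector outcomes by fixing a total order on the outcome space. Kawakami and Tian (2025a) split PNS into a natural direct part (ND-PNS) and a natural indirect part (NI-PNS). They also conditioned both parts on post-treatment evidence.

Their identification theorems come with two alternative assumptions. *Rank preservation* (RP) says that subjects never overtake one another. *Threshold monotonicity* (TM) says that no change of intervention moves some subjects up across a threshold while moving others down across it. The two are stated to be equivalent, there and in the extension to two mediators (Kawakami and Tian 2025b). In fact TM is weaker, and for a single order it does not identify PNS with evidence (Proposition 1).

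Other work shows the limits of monotonicity. Chaoge et al. (2026) found that it only bounds the probability of necessity for a continuous outcome. For discrete variables, Hashimoto, Kawakami, and Tian (2026) gave bounds and identification results for joint counterfactual probabilities. Rubinstein, Cuellar, and Malinsky (2025) identified mediated PoC for binary variables, and Zhou and Sun (2026) bounded mediation effects given a complete factual record.

These results work with one fixed order. For a vector outcome, however, the order is the analyst's choice. An analyst who accepts TM when efficacy and toxicity are weighted 60:40 will find it hard to reject it at 61:39. This raises three questions:

> (**Q1**). *Which models still satisfy TM when the weights are perturbed slightly?*
>
> (**Q2**). *Are ND-PNS and NI-PNS with evidence identifiable in these models, although RP may fail?*
>
> (**Q3**). *May the evidence include the mediator?*

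Theorem 1 answers (Q1) by a complete classification. Theorem 2 answers (Q2) and (Q3) affirmatively, by identifying the joint law of all nested counterfactuals and the observed data. Mediation is essential to both. Nested counterfactuals have two treatment arguments, so the two pathways can be traded against each other.

Theorem 1 is in the spirit of the equivalence between monotonicity and latent index models (Vytlacil 2002). Its conclusion has the form of a projective translation surface. Such surfaces are characterized by planarity of all parameter quadrilaterals (Bobenko, Pottmann, and Rörig 2020, who credit the smooth case to Degen). Planarity is not given here and is vacuous for bivariate outcomes, so our proof is different.

The last step of Theorem 2 adapts known uniqueness arguments from tomography (Tuy 1983; Boman and Lindskog 2009) and random coefficient models (Masten 2018; Gaillac and Gautier 2021). There the functional form is assumed, whereas here it is derived from monotonicity.

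## Notations and Background

For $z\in\mathbb R^d$, let $\hat z=(z,1)\in\mathbb R^{d+1}$. Let $\Pi_z=(I_d,\,-z)$, a $d\times(d+1)$ matrix with kernel $\mathbb R\hat z$. All statements are conditional on a fixed value of the covariates, which we suppress.

**Structural causal models (SCM).** We consider the SCM $\mathcal M$:
$$X:=f_X(U_X),\qquad M:=f_M(X,U_M),\qquad Y:=f_Y(X,M,U_Y).$$
The treatment has a positive density on an open interval $\Omega_X$, which may be arbitrarily short. The mediator is a scalar or a vector. The outcome takes values in a given connected open set $\Omega_Y\subseteq\mathbb R^d$, with $d\ge2$.

For $t=(a,b)\in T=\Omega_X^2$, write
$$Y(t)=Y_{a,M_b}.$$
We call $Y(\cdot)$ the subject's *response surface*. The two columns of its $d\times2$ Jacobian $DY(t)$ are the subject's marginal direct and indirect effects.

**Causal mediation analysis.** We use sequential ignorability (Pearl 2001; Imai, Keele, and Yamamoto 2010) in the following cross-world form.

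**Assumption 1** (Sequential ignorability). *$X\perp\!\!\!\perp(U_M,U_Y)$, and $M_x\perp\!\!\!\perp U_Y$ for every $x$. The laws of the variables $M_x$ are mutually absolutely continuous.*

**Probabilities of causation.** Let $\preceq$ be a Borel total order on $\Omega_Y$. Let the evidence be $\mathcal E=(X=x^*,M\in\mathcal I_M,Y\in\mathcal I_Y)$, where $\mathcal I_M\times\mathcal I_Y$ is a Borel set of positive probability given $X=x^*$.

**Definition 1** (Kawakami and Tian 2025a).
$$\text{ND-PNS}=\mathbb P(Y_{x'}\prec y\preceq Y_x,\ Y_{x',M_x}\prec y\mid\mathcal E),$$
$$\text{NI-PNS}=\mathbb P(Y_{x'}\prec y\preceq Y_x,\ y\preceq Y_{x',M_x}\mid\mathcal E).$$
*Their sum is the total PNS (T-PNS).*

A weight vector $w\neq0$ defines a total order that compares the scores $w\cdot z$ and breaks ties lexicographically. Our outcomes will have densities, so ties with a threshold have probability zero. For these orders we therefore take $y$ to be a real threshold for the score.

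## Stable Monotonicity

This section classifies the response surfaces for which TM survives a perturbation of the weights.

### Definition and assumptions

**Definition 2** (Threshold monotonicity). *TM$(w)$ holds if, for all $t,t'\in T$ and $y\in\mathbb R$, at least one of*
$$\mathbb P\big(w\cdot Y(t)<y\le w\cdot Y(t')\big)\quad\text{and}\quad\mathbb P\big(w\cdot Y(t')<y\le w\cdot Y(t)\big)$$
*is zero.*

This is Assumption 5′ of Kawakami and Tian (2025a) for the order defined by $w$. RP is their Assumption 5: all $Y(t)$ are monotone, in the same direction, in one totally ordered latent variable.

**Assumption 2** (Regularity). *The response surface is almost surely $C^\infty$. For every $t$, $Y(t)$ has a density, and $\mathbb P(Y(t)\in B,\ DY(t)\ne0)>0$ for every open ball $B\subseteq\Omega_Y$.*

Subjects who do not respond at all are allowed.

**Assumption 3** (Distinct pathways). *There are no $t\in T$ and nonzero $e\in\mathbb R^2$ such that $DY(t)e=0$ almost surely.*

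Assumption 3 holds if $\mathbb E[DY(t)]$ has rank two for every $t$, that is, if the mean direct and indirect effects are not parallel. When expectation and differentiation commute, this can be checked with the mediation formula.

**Assumption 4** (Stable monotonicity). *TM$(w)$ holds for all $w$ in some nonempty open set $W\subseteq\mathbb R^d\setminus\{0\}$.*

The set $W$ may be arbitrarily small and need not be known.

### Characterization of stably monotone models

**Lemmas.** The following hold under Assumptions 2–4. All proofs are in the Appendix.

**Lemma 1.** *For every $t$, $DY(t)$ almost surely has rank zero or two.*

**Lemma 2.** *There is a smooth nonrandom map $V:T\to\mathbb R^{(d+1)\times2}$, of rank two everywhere, such that for every $t$, $DY(t)$ is almost surely a nonnegative multiple of $\Pi_{Y(t)}V(t)$.*

**Lemma 3.** *$V$ can be chosen to be the Jacobian of a smooth map $v:T\to\mathbb R^{d+1}$.*

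**Characterization theorem.** Integrating these local relations answers (Q1).

**Theorem 1** (Characterization). *Let Assumptions 2 and 3 hold, and fix any $t_0\in T$. The following are equivalent.*

(i) *Assumption 4 holds.*

(ii) *TM$(w)$ holds for every $w\ne0$.*

(iii) *There are a smooth nonrandom map $v=(\alpha,\beta):T\to\mathbb R^d\times\mathbb R$, with $v(t_0)=0$ and $Dv$ of rank two everywhere, and a measurable function $\tau\ge0$ of the response surface, such that almost surely, with $Z=Y(t_0)$,*
$$Y(t)=\frac{Z+\tau\,\alpha(t)}{1+\tau\,\beta(t)},\qquad 1+\tau\beta(t)>0,\qquad\text{for all }t\in T.\tag{1}$$

**Remark 1.** We call $\tau$ the *susceptibility*. It may depend on $Z$ and need not be a function of $Z$. Eq. (1) describes mixing: a subject has volume $1/\tau$ and composition $Z$, and the intervention adds volume $\beta(t)$ and contents $\alpha(t)$. A linear SCM has $\beta\equiv0$ and constant $\tau$.

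**Remark 2.** Theorem 1 also shows that Assumption 4 is a strong restriction. It forces one susceptibility to govern both pathways and all components of the outcome.

## Direct and Indirect PNS with Evidence

Under RP, a subject's observed rank determines the subject's counterfactual scores. Under (1) it does not, because $\tau$ is unobserved. The conditional distribution of $\tau$ can nevertheless be recovered.

### Identification theorems

**Theorem 2** (Identification of the joint law). *Under SCM $\mathcal M$ and Assumptions 1–4, the distribution of $(X,M,Y)$ determines the joint distribution of*
$$\big(X,\ M,\ Y,\ (Y_{a,M_b})_{a,b\in\Omega_X}\big).$$

**Corollary 1** (Identification of ND-PNS and NI-PNS with evidence). *Under the same assumptions, ND-PNS and NI-PNS are identifiable for every Borel total order and every evidence $\mathcal E$, up to a null set of values $x^*$. For the order defined by $w$,*
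$$\text{ND-PNS}=\max\big\{\min\{G(x',x'),G(x',x)\}-G(x,x),\,0\big\},$$
$$\text{NI-PNS}=\max\big\{G(x',x')-\max\{G(x,x),G(x',x)\},\,0\big\},$$
*where $G$ is the identifiable function*
$$G(t)=\mathbb P\big(w\cdot Z-y<\tau\{y\beta(t)-w\cdot\alpha(t)\}\ \big|\ \mathcal E\big).$$

**Remark 3.** Without evidence, these formulas reduce to Theorem 2 of Kawakami and Tian (2025a). With evidence, they generally differ from their Theorem 4. For mediator evidence, those authors need a further assumption on $f_M$, which they note excludes linear SCMs. Corollary 1 needs no such assumption. Theorem 2 also identifies the distributions of the individual direct and indirect effects.

**Remark 4.** Some features of $\tau$ have closed forms. Suppose that $\beta\equiv0$, that second moments are finite, and normalize $\mathbb E[\tau]=1$. Suppose also that $\delta_I=\mathbb E[Y_{x',M_x}-Y_{x'}]$ and $\delta_D=\mathbb E[Y_x-Y_{x',M_x}]$ are linearly independent.

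Take a linear map to $\mathbb R^2$ that sends $\delta_I$ to $(1,0)$ and $\delta_D$ to $(0,1)$. Let $(A_i,B_i)$, $i=0,1,2$, be the images of $Y_{x'}$, $Y_{x',M_x}$, $Y_x$. Then $(A_0,B_0)=(A_1-\tau,B_1)$ and $B_2=B_1+\tau$, so
$$\mathbb E[\tau^2]=\mathbb E[B_2^2]-\mathbb E[B_1^2]-2\,\mathbb E[A_1B_1]+2\,\mathbb E[A_0B_0].$$
Each term on the right is given by the mediation formula.

### Necessity of the assumptions

**Proposition 1.** *For $d=2$, T-PNS with evidence is not identifiable under either of the following sets of conditions.*

(A). *Assumptions 1, 2, and 3, together with TM for each outcome coordinate separately.*

(B). *Assumptions 1 and 2, together with TM$(w)$ for every $w\neq0$.*

Thus neither the perturbation of the weights nor the distinctness of the pathways can be dropped.

## Illustrative Example

**Setting.** Let $X,U_M,N_1,N_2$ be standard normal, and let $\tau$ equal $0$ or $2$ with equal probability, all independent. Set
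$$M:=X+U_M,\qquad Y:=(N_1+\tau X,\ N_2+\tau M).$$
Then $Y(a,b)=Y(0,0)+\tau\cdot(a,b)$, and Assumptions 1–4 hold. Every $Y(t)$ has support $\mathbb R^2$. RP fails because responders overtake nonresponders.

Take $w=(1,1)$, $x'=0$, $x=1$, $y=1$, and the evidence $(X=0,\ 0\le w\cdot Y<0.1)$. With $\Phi$ the standard normal CDF, the score $w\cdot Y(a,b)$ has CDF
$$F_{ab}(y)=\tfrac12\Phi\big(y/\sqrt2\big)+\tfrac12\Phi\big((y-2a-2b)/\sqrt6\big).$$

**Results.** Given the evidence, a subject with $\tau=0$ never reaches the threshold. A subject with $\tau=2$ reaches it through the mediator alone. Hence ND-PNS is $0$, and
$$\text{NI-PNS}=\mathbb P(\tau=2\mid\mathcal E)=\frac{\Phi(0.1/\sqrt6)-1/2}{\Phi(0.1/\sqrt6)+\Phi(0.1/\sqrt2)-1}\approx0.366.$$

The rank-based formulas (Kawakami and Tian 2025a, Theorem 4) assign these subjects ranks between $F_{00}(0)=0.5$ and $F_{00}(0.1)\approx0.522$. These ranks lie between $F_{11}(1)\approx0.435$ and $F_{01}(1)\approx0.551$, which gives the opposite attribution.

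| | T-PNS | ND-PNS | NI-PNS |
|---|---|---|---|
| True value, identified by Corollary 1 | 0.366 | 0 | 0.366 |
| Rank-based formula | 1 | 1 | 0 |

## Conclusion

For vector outcomes with distinct pathways, threshold monotonicity that is stable under reweighting is equivalent to model (1). It identifies the joint law of all nested counterfactuals, and hence ND-PNS and NI-PNS with any evidence.

The results require a continuous treatment and smooth responses. They concern identification only. The proof of Theorem 2 uses analytic continuation, so estimation may be ill-posed beyond functionals such as the one in Remark 4. We leave open the rates of estimation, and whether some finite set of weights can replace the open set $W$.

## Appendix A: Preliminaries

Write $[p,p']$ for the determinant of $p,p'\in\mathbb R^2$. Below, $J,J',K$ are $d\times2$ matrices.

**(F1)** *If $J$ has rank two and $[K^\top w,J^\top w]=0$ on three distinct hyperplanes through the origin, then $K\in\mathbb RJ$.*

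This quadratic form in $w$ has three non-proportional linear factors, so it is zero. In terms of columns, $(K_1\cdot w)(J_2\cdot w)=(K_2\cdot w)(J_1\cdot w)$. Unique factorization gives $K_1=\lambda J_1$, and then $K_2=\lambda J_2$.

**(F2)** *If $z\ne z'$ and $J'$ has rank two, then the linear map $(V,\mu)\mapsto(\Pi_zV,\ \Pi_{z'}V-\mu J')$ on $\mathbb R^{(d+1)\times2}\times\mathbb R$ is injective.*

In its kernel, $V=\hat zh^\top$ for some $h\in\mathbb R^2$, and $(z-z')h^\top=\mu J'$. Comparing ranks gives $\mu=0$, and then $h=0$.

**States and links.** Let Assumptions 2–4 hold. Let $\mathcal S$ be the support of the law of $Y(\cdot)$ in the Polish space $C^\infty(T,\mathbb R^d)$. A *state at $t$* is a pair $(z,J)=(f(t),Df(t))$ with $f\in\mathcal S$, $z\in\Omega_Y$, and $J\ne0$. We call $z$ its *base*. We call $f$ *regular at $t$* if it gives a state of rank two. This condition is open in $t$.

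Two points $z\neq z'$, or states based at them, are *linked* if some $w\in W$ is orthogonal to $z-z'$. Since $W$ is open, linking is an open relation. Every point is linked to points arbitrarily near it, along an open set of directions.

**(F3)** *Let $(z,J)$ and $(z',J')$ be states at $t$, and let $w\in W$ be orthogonal to $z-z'$. Then $J^\top w$ and $J'^\top w$ are linearly dependent and have nonnegative inner product.*

Otherwise some $e\in\mathbb R^2$ satisfies $w\cdot Je>0>w\cdot J'e$. Let $f,g\in\mathcal S$ give the two states, and put $y=w\cdot z=w\cdot z'$. For small $\varepsilon>0$,
$$w\cdot f(t-\varepsilon e)<y<w\cdot f(t+\varepsilon e),\qquad w\cdot g(t+\varepsilon e)<y<w\cdot g(t-\varepsilon e).$$
Each condition defines an open set of surfaces that meets $\mathcal S$. Both therefore have positive probability, contradicting TM$(w)$.

A polynomial that vanishes on a nonempty open subset of a hyperplane vanishes on the whole hyperplane. Hence linked states satisfy
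$$[J^\top w,J'^\top w]=0\qquad\text{for all }w\perp z-z'.\tag{2}$$

## Appendix B: Proofs

### Proof of Lemma 1

Fix $t$. Let $\gamma$ be the law of $(Y(t),DY(t))$ restricted to $\{J\neq0\}$. It is carried by states. By Assumption 2, its $z$-marginal is absolutely continuous and has full support in $\Omega_Y$.

"Almost every pair" refers to $\gamma\otimes\gamma$. Lines are Lebesgue null, so we have:

(∗) A nonzero vector that is a measurable function of one member of a pair is, for almost every pair, not parallel to $z-z'$.

Suppose that rank-one states have positive measure. Consider a linked pair with $J'=u'n'^\top$, and let $e'$ span $\ker J'$. By (2), $(w\cdot Je')(w\cdot u')=0$ on $(z-z')^\perp$, so one factor vanishes identically there. By (∗), for almost every such pair it is the first factor. That is,
$$Je'\in\mathbb R(z-z').\tag{3}$$
If $J$ also has rank one, then (∗), applied to its column direction, gives $Je'=0$ almost everywhere.

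Linked pairs of rank-one states have positive measure. Indeed, the support of the $z$-marginal of the rank-one part of $\gamma$ has positive Lebesgue measure. By Fubini's theorem, it contains two points of some hyperplane orthogonal to a given $w\in W$, and linking is open.

By Fubini's theorem again, there is a fixed $e\neq0$ such that $E=\{(z,J):Je=0\}$ has $\gamma(E)>0$. Assumption 3 gives $\gamma(E^c)>0$. By (3), and by (∗) applied to $Je$, almost every pair in $E^c\times E$ is unlinked.

Let $\Omega_0$ and $\Omega_1$ be the supports in $\Omega_Y$ of the $z$-marginals of $\gamma|_E$ and $\gamma|_{E^c}$. They are nonempty, relatively closed, and cover $\Omega_Y$. Since linking is open, no point of one is linked to a point of the other. Since $\Omega_Y$ is connected, they share a point. That point is linked to no point of $\Omega_Y$, a contradiction. ∎

By Lemma 1 and Assumption 2, *the bases of rank-two states at any $t$ are dense in $\Omega_Y$.*

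### Proof of Lemma 2

We construct $V$ such that every rank-two state at $t$ satisfies
$$J=\sigma\,\Pi_zV(t)\quad\text{for some }\sigma>0.\tag{4}$$
Together with Lemma 1, this proves the lemma. In Steps 1–3, fix $t$ and $z_0\in\Omega_Y$.

**Step 1: up to scale, $J$ is locally a polynomial in $z$.** Choose rank-two states $(z_i,J^{(i)})$, $i=1,2,3$, linked to $z_0$, with $z_i-z_0$ pairwise non-parallel. These properties persist when $z_0$ is replaced by any point of a small ball $B\subseteq\Omega_Y$ around it. For $z\in B$, define
$$\mathcal N(z)=\big\{K:\ [K^\top w,J^{(i)\top}w]=0\text{ for all }w\perp z-z_i,\ i=1,2,3\big\}.$$

Let $(z,J)$ be a rank-two state with $z\in B$. By (2), $J\in\mathcal N(z)$. The kernel of $J^{(i)\top}$ has dimension $d-2$, so $J^{(i)\top}w\ne0$ on a dense subset of $(z-z_i)^\perp$. Every $K\in\mathcal N(z)$ therefore satisfies $[K^\top w,J^\top w]=0$ on these three hyperplanes. By (F1),
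$$\mathcal N(z)=\mathbb RJ.\tag{5}$$

For $\delta\ne0$, the vectors orthogonal to $\delta$ are exactly those of the form $|\delta|^2u-(u\cdot\delta)\delta$ with $u\in\mathbb R^d$. Substituting this form and comparing coefficients in $u$, we write $\mathcal N(z)=\ker A(z)$. Here $A(z)$ is a matrix with $2d$ columns whose entries are polynomials in $z$.

By (5), $A(z)$ has rank $2d-1$ on a dense subset of $B$. Hence its minors of order $2d$ vanish identically. Let $z_*\in B$ be the base of a rank-two state, and choose $2d-1$ rows that are independent at $z_*$. Their signed maximal minors form a polynomial map $K(z)$ with $A(z)K(z)=0$ and $K(z_*)\ne0$. By (5), $K(z_*)$ has rank two.

By (2) and (5), the relation
$$[K(z)^\top w,K(z')^\top w]=0\qquad\text{for all }w\perp z-z'\tag{6}$$
holds for all linked bases $z,z'\in B$ of rank-two states. Such pairs are dense in a nonempty open subset of $B\times B$. With the same parametrization of $w$, (6) becomes a polynomial identity. So it holds for all $z,z'\in\mathbb R^d$.

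**Step 2: the polynomial can be taken affine.** For $\ell=(w,c)\in\mathbb R^{d+1}$ with $w\ne0$, put
$$z(\ell)=z_*-(w\cdot z_*+c)\,w/|w|^2,\qquad n(\ell)=K(z(\ell))^\top w.$$
Both components of $n$ are rational functions, homogeneous of degree one. Neither is identically zero, because $K(z_*)$ has rank two. Clearing denominators and common factors gives a pair $P=(P_1,P_2)$ of coprime homogeneous polynomials of a common degree $k$.

If $\ell=\Pi_z^\top w=(w,-w\cdot z)$, then $w\perp z-z(\ell)$. Every $\ell$ with $w\ne0$ arises in this way. So (6) gives the polynomial identity
$$[K(z)^\top w,\ P(\Pi_z^\top w)]=0.\tag{7}$$
Taking $z=z_*$ shows that $k\ge1$.

The common zeros of $P_1$ and $P_2$ have codimension two in complex projective space, so some complex line misses them. Thus the resultant of the binary forms $P_i(\lambda_1\ell_1+\lambda_2\ell_2)$, $i=1,2$, is a nonzero polynomial in $(\ell_1,\ell_2)$.

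Consider the nonempty open set of triples $(z,w_1,w_2)$ with $[K(z)^\top w_1,K(z)^\top w_2]\ne0$. On it, $w_1$ and $w_2$ are independent, so the map to $(\Pi_z^\top w_1,\Pi_z^\top w_2)$ is a submersion. Its image is open, and therefore contains a pair with nonzero resultant.

For the corresponding triple, put $w=\lambda_1w_1+\lambda_2w_2$ in (7). We get $P_1\kappa_2=P_2\kappa_1$, where $\kappa_1,\kappa_2$ are independent linear forms in $(\lambda_1,\lambda_2)$, and the restricted $P_1,P_2$ are coprime of degree $k$. Then $P_1$ divides $\kappa_1$, so $k=1$. Hence $P(\ell)=V^\top\ell$ for a matrix $V$, which has rank two by coprimality.

**Step 3: relation (4) holds near $z_0$.** By (5), (7), and (F1), $\Pi_zV\in\mathcal N(z)$ whenever $z\in B$ is the base of a rank-two state and $K(z)\ne0$. Such $z$ are dense in $B$. By continuity of $A$, $\Pi_zV\in\mathcal N(z)$ throughout $B$.

Also $\Pi_zV\ne0$, since $V$ has rank two. By (5), every rank-two state based in $B$ satisfies $J=\sigma\Pi_zV$ with $\sigma\neq0$.

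Fix one such state $(z',J')$ linked to $z_0$, with factor $\sigma'$. Any rank-two state $(z,J)$ with $z$ near $z_0$ is linked to it. Choose $w\in W$ with $w\perp z-z'$ and $J'^\top w\ne0$. Since $\Pi_z^\top w=\Pi_{z'}^\top w$, we have $J^\top w=(\sigma/\sigma')J'^\top w$. By (F3), $\sigma/\sigma'>0$. After replacing $V$ by $-V$ if necessary, (4) holds on a ball around $z_0$.

**Step 4: gluing and smoothness.** If two such balls overlap, the overlap contains distinct bases of two rank-two states $(z,J)$ and $(z',J')$. Each of the two local matrices has a positive multiple that solves
$$\Pi_zV=J,\qquad\Pi_{z'}V-\mu J'=0\tag{8}$$
for some $\mu$. By (F2), the two matrices are positive multiples of each other. Since $\Omega_Y$ is connected, one matrix $V(t)$ of norm one satisfies (4) everywhere.

Finally, given $t_1$, choose $f,g$ regular at $t_1$ with $f(t_1)\neq g(t_1)$. For $t$ near $t_1$, their states make (8) an injective, solvable linear system with smooth coefficients. Its solution is smooth in $t$ and is a positive multiple of $V(t)$. Hence $V$ is smooth. ∎

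### Proof of Lemma 3

Let $V_1,V_2$ be the columns of $V$, and let $\partial_1,\partial_2$ be the derivatives in $t$. Put $\Gamma=\partial_1V_2-\partial_2V_1$.

Where $f$ is regular, the factor $\sigma$ in (4) is smooth in $t$. Put $\xi=\hat f/\sigma$. Then (4) reads
$$\partial_k\xi=V_k+\theta_k\xi,\qquad\theta_k=-\sigma V_{d+1,k}-\partial_k\sigma/\sigma.\tag{9}$$
Equality of mixed partial derivatives gives
$$\Gamma+\theta_2V_1-\theta_1V_2+(\partial_1\theta_2-\partial_2\theta_1)\,\xi=0.\tag{10}$$
The vectors $V_1,V_2,\xi$ are independent, because $\Pi_fV$ has rank two and $\Pi_f\xi=0$.

**Step 1: $V_1,V_2,\Gamma$ never span $\mathbb R^{d+1}$.** This is clear for $d\ge3$. Let $d=2$, and suppose that they form a basis on a nonempty open set $T'\subseteq T$.

At points of $T'$ where $f$ is regular, put
$$p_1=\theta_2,\qquad p_2=-\theta_1,\qquad s=-(\partial_1p_1+\partial_2p_2).$$
Then (10) says
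$$s\xi=p_1V_1+p_2V_2+\Gamma.\tag{11}$$
Thus $s\ne0$, and $p=(p_1,p_2)$ is the image of $f(t)$ in a projective chart that depends only on $t$. For each $t\in T'$, the values of $p$ over all regular $f$ are therefore dense in a nonempty open subset of $\mathbb R^2$.

Let $h_{jk}$ be the $\Gamma$-coordinate of $\partial_kV_j$, so that $h_{21}-h_{12}=1$. Put $L_k=h_{1k}p_1+h_{2k}p_2$. Write $O_j$ for any polynomial in $p$ of degree at most $j$ whose coefficients are smooth in $t$ and do not depend on $f$.

By (9), $\partial_k(s\xi)=sV_k+(\theta_k+\partial_ks/s)\,s\xi$. Differentiate the right side of (11). Comparing first the $\Gamma$-coordinates and then the $V_i$-coordinates gives
$$\partial_ks=s\,(L_k-\theta_k+O_0),\qquad\partial_kp_i=s\,\delta_{ik}+p_iL_k+O_1.\tag{12}$$
Summing the second equation over $i=k$ gives $-s=2s+p_1L_1+p_2L_2+O_1$. Hence $s=R(t,p)$, where $R$ is a polynomial in $p$ of degree at most two that does not depend on $f$.

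Differentiating $s=R(t,p)$ and using (12), we obtain
$$\frac{\partial R}{\partial t_k}+\sum_{i}\frac{\partial R}{\partial p_i}\big(R\,\delta_{ik}+p_iL_k+O_1\big)=R\,(L_k-\theta_k+O_0),\tag{13}$$
where $\theta_1=-p_2$ and $\theta_2=p_1$. By density, (13) is a polynomial identity in $p$ for each $t\in T'$.

Let $q\in\{0,1,2\}$ be the largest degree of $R(t,\cdot)$ over $t\in T'$. Take a $t$ that attains it, and let $R_q\ne0$ be the leading form. The term $\partial R/\partial t_k$ has degree at most $q$. The term $R\,\partial R/\partial p_k$ can reach degree $q+1$ only if $q=2$.

Compare the terms of degree $q+1$ in (13), use Euler's identity, and divide by $R_q$. With $\mathbb I$ the indicator function, this gives
$$(q-1)L_k+\theta_k+\mathbb I(q=2)\,\frac{\partial R_q}{\partial p_k}=0,\qquad k=1,2.$$
Differentiate the equation for $k=1$ in $p_2$ and the equation for $k=2$ in $p_1$, and subtract. We get $(q-1)(h_{21}-h_{12})-2=0$. So $q=3$, a contradiction.

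**Step 2: an integrating factor.** By Step 1 and density, at each $t$ some regular $f$ has $\xi\notin\operatorname{span}(V_1,V_2,\Gamma)$. For this $f$, the coefficient of $\xi$ in (10) vanishes, so $\Gamma\in\operatorname{span}(V_1,V_2)$.

Write $\Gamma=\vartheta_1V_2-\vartheta_2V_1$, where $\vartheta$ is smooth on $T$. By (10) and independence, wherever any $f$ is regular,
$$\theta=\vartheta\qquad\text{and}\qquad\partial_1\theta_2=\partial_2\theta_1.\tag{14}$$
Every point of $T$ has a neighborhood on which some $f$ is regular. Since $T$ is convex, it follows that $\vartheta=\nabla\phi$ for a smooth function $\phi$. Then
$$\partial_1(e^{-\phi}V_2)-\partial_2(e^{-\phi}V_1)=e^{-\phi}(\Gamma-\vartheta_1V_2+\vartheta_2V_1)=0.$$
Hence $e^{-\phi}V=Dv$ for a smooth $v$. This positive rescaling preserves (4). ∎

### Proof of Theorem 1

**(iii) ⇒ (ii).** Under (1), outside one null set,
$$\{w\cdot Y(t)<y\}=\big\{w\cdot Z-y<\tau\,\{y\beta(t)-w\cdot\alpha(t)\}\big\}.\tag{15}$$
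Since $\tau\ge0$, these events are nested as $t$ varies. This gives TM$(w)$.

**(ii) ⇒ (i)** is immediate.

**(i) ⇒ (iii).** Take $V=Dv$ from Lemma 3, with $v=(\alpha,\beta)$ and $v(t_0)=0$. Now $\Gamma=0$. By (14), $\theta=0$ wherever $f$ is regular. By (9), this means
$$\nabla\sigma=-\sigma^2\nabla\beta.\tag{16}$$

Fix a countable dense set $T_0\subset T$. By Lemma 1, almost every surface $f$ has the property that at each $t\in T_0$, either $f$ is regular or $Df(t)=0$. For such an $f$, define on all of $T$ the smooth function
$$\sigma=\langle Df,\Pi_fDv\rangle\,/\,|\Pi_fDv|^2,$$
using the Frobenius inner product. The relations $Df=\sigma\Pi_fDv$ and $\sigma\ge0$ hold on $T_0$, and hence on $T$.

Eq. (16) holds on $T_0\cap\{\sigma>0\}$ and in the interior of $\{\sigma=0\}$. The union of these sets is dense, so (16) holds on $T$. By uniqueness for ordinary differential equations along segments, $\sigma$ is either identically zero or everywhere positive.

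Put $\tau=\sigma(t_0)$. In the first case $f$ is constant, and (1) holds with $\tau=0$. In the second case, (9) holds on $T$ with $\theta=0$, so
$$\hat f(t)/\sigma(t)=\hat f(t_0)/\tau+v(t).$$
The last coordinate gives $\tau/\sigma(t)=1+\tau\beta(t)>0$. The other coordinates then give (1). ∎

### Proof of Theorem 2

Take two SCMs that satisfy Assumptions 1–4 and have the same law of $(X,M,Y)$. Call a quantity *common* if it is the same in both.

**Step 1: common marginals.** Let $\mu_b$ be the law of $M_b$, and let $\nu(a,m,\cdot)$ be the law of $f_Y(a,m,U_Y)$. By Assumption 1, $(M_b,Y(a,b))$ has law $\mu_b(dm)\,\nu(a,m,dy)$. For $a=b$, this is a conditional law of $(M,Y)$ given $X=a$.

So there is a set $\mathcal X_0\subseteq\Omega_X$ of full Lebesgue measure such that, for $a\in\mathcal X_0$, $\mu_a$ is common and $\nu(a,m,\cdot)$ is common for $\mu_a$-almost every $m$. By mutual absolute continuity, the law of $(M_b,Y(a,b))$ is common for $a,b\in\mathcal X_0$.

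By continuity of the surfaces, this extends to all $a\in\Omega_X$ and $b\in\mathcal X_0$. For the same reason, the law of $Y(t)$ is common for every $t\in T$.

**Step 2: a common map $v$.** By Theorem 1, both models satisfy TM$(w)$ for every $w$. Under TM$(w)$,
$$\mathbb P\big(w\cdot Y(t)<y\le w\cdot Y(t')\big)=\max\big\{\mathbb P(w\cdot Y(t)<y)-\mathbb P(w\cdot Y(t')<y),\,0\big\},$$
which is common. Hence the equal mixture of the two laws of $Y(\cdot)$ also satisfies TM$(w)$ for every $w$. It inherits Assumptions 2 and 3.

Theorem 1 concerns only the law of the surface, so it applies to this mixture. Fix $b\in\mathcal X_0$, and take $t_0=(b,b)$. Both models then satisfy (1) with the same $v$. It remains to show that the law of $(M_b,Z,\tau)$ is common.

**Step 3: reduction to a segment.** Since $\partial_1v\ne0$, there is an $a_*$ with $(\alpha_*,\beta_*)=v(a_*,b)\ne0$. For $r\in[0,1]$, define
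$$Y^{[r]}=\frac{Z+r\tau\alpha_*}{1+r\tau\beta_*}.$$
The denominator is positive, since it is positive at $r=0$ and $r=1$.

Given $w$, $y$, and $r$, the intermediate value theorem provides an $a$ between $b$ and $a_*$ such that
$$y\beta(a,b)-w\cdot\alpha(a,b)=r\,(y\beta_*-w\cdot\alpha_*).$$
By (15), $\{w\cdot Y^{[r]}<y\}=\{w\cdot Y(a,b)<y\}$ almost surely. By Step 1, $\mathbb P(M_b\in\mathcal I,\ w\cdot Y^{[r]}<y)$ is then common for every Borel set $\mathcal I$. By the Cramér–Wold theorem, the law of $(M_b,Y^{[r]})$ is common for every $r\in[0,1]$.

**Step 4: linearization.** We give a fixed function of $Y^{[r]}$ whose value has the form $(\Xi,\ R_0+rR_1)$, where $R_1\ge0$ and $(\Xi,R_0,R_1)$ determines $(Z,\tau)$.

If $\beta_*=0$, take the projection of $Y^{[r]}$ onto $\alpha_*^\perp$, together with $\alpha_*\cdot Y^{[r]}/|\alpha_*|^2$. Then $\Xi$ is the projection of $Z$, $R_0=\alpha_*\cdot Z/|\alpha_*|^2$, and $R_1=\tau$.

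If $\beta_*\ne0$, put $z^\circ=\alpha_*/\beta_*$. Then $Y^{[r]}-z^\circ=(Z-z^\circ)/(1+r\tau\beta_*)$, which is almost surely nonzero. Take its direction, together with $1/(\beta_*|Y^{[r]}-z^\circ|)$. Then
$$\Xi=\frac{Z-z^\circ}{|Z-z^\circ|},\qquad R_0=\frac1{\beta_*|Z-z^\circ|},\qquad R_1=\frac{\tau}{|Z-z^\circ|}.$$

**Step 5: uniqueness.** Fix a real vector $\eta$ and a real $u\ne0$. In each model, define
$$\psi(\zeta)=\mathbb E\exp\{i\eta\cdot(M_b,\Xi)+iuR_0+i\zeta R_1\}.$$
Since $R_1\ge0$, $\psi$ is continuous on $\operatorname{Im}\zeta\ge0$ and holomorphic on $\operatorname{Im}\zeta>0$. No moment condition is needed for this.

By Steps 3 and 4, $\psi(ru)$ is common for $r\in[0,1]$. The difference of the two functions $\psi$ thus vanishes on a real interval. By Schwarz reflection and the identity theorem, it vanishes identically. Continuity covers $u=0$.

Hence the characteristic function of $(M_b,\Xi,R_0,R_1)$ is common. So is the law of $(M_b,Z,\tau)$, and by (1), so is the law of $(M_b,Y(\cdot))$. By Assumption 1, the latter is the conditional law of $(M,Y(\cdot))$ given $X=b$. Since $X\in\mathcal X_0$ almost surely and $Y=Y(X,X)$, the theorem follows. ∎

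### Proof of Corollary 1

Both quantities, and the function $G(t)=\mathbb P(w\cdot Y(t)<y\mid\mathcal E)$, are determined by the law identified in Theorem 2. Write $H_{a,b}$ for the event (15) at $t=(a,b)$. The events that define ND-PNS and NI-PNS are
$$(H_{x',x'}\cap H_{x',x})\setminus H_{x,x}\qquad\text{and}\qquad H_{x',x'}\setminus(H_{x,x}\cup H_{x',x}).$$
The formulas follow because the events $H_{a,b}$ are nested. ∎

### Proof of Proposition 1

Let $X,U_M,N_1,N_2$ be standard normal, and let $\Theta$ be uniform on $[0,2\pi)$, all independent. For $j,\lambda\in\{0,1\}$, define $M:=X+U_M$ and
$$Y^{(1)}:=X+M+N_1+\tfrac12\cos\big(\Theta+j(X+M)\big),\qquad Y^{(2)}:=\lambda X+N_2.$$
Assumptions 1 and 2 hold. Since $\Theta$ is uniform, the observed law does not depend on $j$.

For each subject, $Y^{(1)}(a,b)$ is an increasing function of $a+b$, with derivative $g\in[1/2,3/2]$. The rows of $DY$ are $(g,g)$ and $(\lambda,0)$.

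- If $\lambda=1$, then $DY$ has rank two and each coordinate satisfies TM. This is case (A).
- If $\lambda=0$, then every score is monotone in $a+b$, in the same direction for all subjects. This is case (B).

Take $w=(1,0)$, $x'=0$, $x=\pi/2$, and $y=\pi+1/2$. Take the evidence $(X=x^*,\ 0\le Y^{(1)}<1/4)$, for any $x^*$ with $|x^*|<1/12$. Since $|Y_0^{(1)}-Y_{x^*}^{(1)}|\le3|x^*|$, the evidence implies $-1/4<Y_0^{(1)}<1/2$.

If $j=0$, then $Y^{(1)}_x=Y^{(1)}_0+\pi<y$, so T-PNS is zero.

If $j=1$, then $Y^{(1)}_x=Y^{(1)}_0+\pi-\cos(\Theta+U_M)$. This exceeds $y$ when $\cos(\Theta+U_M)<-3/4$. That event has positive probability given the evidence, because $N_1$ has full support. So T-PNS is positive. ∎
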